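# When Are Laplacian Eigenfunctions the POD Modes of Nonlinear Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Operator on Riemannian Manifolds (NORM) encodes functions in Laplace–Beltrami eigenfunctions rather than in the modes of a Proper Orthogonal Decomposition (POD). The two bases coincide for the usual Gaussian random fields, but benchmark data and hidden features are nonlinear images of such fields. We determine the manifolds on which the coincidence survives. First, fix any non-affine activation of polynomial growth, such as the threshold used to generate Darcy coefficients. It preserves the optimality of the Laplacian basis for all Gaussian inputs if and only if the manifold is a round sphere or a standard projective space. Second, fix one Matérn input on a closed manifold. The POD modes of all network features can be chosen among the Laplacian eigenfunctions, in some order, if and only if every geodesic is an orbit of a one-parameter group of isometries. Both classifications hold in every dimension and assume no symmetry beforehand.

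**Keywords:** Neural operator, Proper orthogonal decomposition, Harmonic manifold, Geodesic orbit manifold

## 1 Introduction

Many operator learning methods begin by projecting functions onto a few basis elements. The basis can be learnt from the data by POD [1, 2], or computed from the geometry. NORM, introduced by Chen et al. [3], takes the second route and uses eigenfunctions of the Laplace–Beltrami operator (LBO). Its authors ask whether another basis would serve better, and compare LBO and POD modes experimentally. One of their test problems is Darcy flow, with a coefficient obtained by thresholding a Gaussian field of covariance $(-\Delta+25I)^{-2}$.

Two results support the Laplacian basis on an arbitrary manifold. It is optimal in the worst case over functions of bounded Dirichlet energy [4, 5]. It is also optimal in mean square when the covariance is a decreasing function of $-\Delta$, by the Karhunen–Loève theorem. Neither result covers a thresholded field, whose Dirichlet energy is infinite and whose covariance has been transformed pointwise. Nonlinear images of Gaussian fields are well understood on the sphere, where symmetry diagonalises the covariance [6]. In the inverse direction, recent work recovers flatness or analyticity of a metric from products of its eigenfunctions [7, 8]. To our knowledge, the geometries on which the LBO basis remains the POD basis after a nonlinearity have not been identified.

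This paper gives two answers. If the order of the modes must be preserved, the manifolds are exactly the compact rank-one symmetric spaces. If the order is free but all network features are considered, they are exactly the geodesic orbit manifolds of Kowalski and Vanhecke [9]. The main new idea is that optimality makes a Markov chain on the spectrum stochastically monotone, and that this monotonicity makes all geodesics look alike.

## 2 Laplacian and POD bases on Riemannian manifolds

### 2.1 Problem definition

Let $M$ be a compact connected smooth Riemannian manifold of dimension $n\ge1$, rescaled to have volume one. A smooth boundary is allowed, with Neumann conditions. Write $L=-\Delta$, and let $0=\lambda_0<\lambda_1<\cdots$ be its distinct eigenvalues, with frequencies $\omega_j=\sqrt{\lambda_j}$, eigenspaces $E_j$ and orthogonal projections $\Pi_j$. Operators are identified with their kernels, and
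$$S_j=\Pi_0+\dots+\Pi_j,\qquad S_0=1 .$$
An *LBO basis* is a real orthonormal eigenbasis listed in order of increasing eigenvalue.

Let $u$ be a random field with $\mathbb E\|u\|_{L^2}^2<\infty$, and let $P_V$ denote orthogonal projection onto $V$. An orthonormal basis is a *POD basis* of $u$ if, for every $N$, the span of its first $N$ elements minimises
$$\mathbb E\,\|(I-P_V)(u-\mathbb Eu)\|_{L^2}^2 \tag{1}$$
among $N$-dimensional subspaces $V$. We distinguish three increasingly strong properties. The field $u$ is

- *Laplace-diagonal* if some LBO basis diagonalises its covariance;
- *Laplace-ordered* if some LBO basis is a POD basis;
- *Laplace-optimal* if every LBO basis is a POD basis.

The last property is the relevant one when the basis is computed without looking at the data. It holds exactly when the covariance is $\sum_j c_j\Pi_j$ with $c_0\ge c_1\ge\cdots$ (Lemma S1). Examples are the Matérn fields, with covariance $(\kappa^2+L)^{-s}$, $\kappa>0$, $s>n/2$. All Gaussian fields below are centred and have continuous covariance kernels.

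### 2.2 Optimality after one activation

An *activation* is a Borel function $\sigma:\mathbb R\to\mathbb R$ of polynomial growth that is not almost everywhere equal to an affine function. The *compact rank-one symmetric spaces* are the round spheres, including the circle, and the real, complex, quaternionic and octonionic projective spaces with their standard metrics, at any scale.

**Theorem 1 (Preservation of optimality).** *The following are equivalent.*

**(a)** *There is an activation $\sigma$ such that $\sigma(\mu)$ is Laplace-optimal for every Laplace-optimal Gaussian field $\mu$.*

**(b)** *For every activation $\sigma$ and every Laplace-optimal Gaussian field $\mu$, the field $\sigma(\mu)$ is Laplace-ordered.*

**(c)** *$M$ is a compact rank-one symmetric space.*

*When they hold, every activation has the property in (a).*

*Outline of proof.* Sufficiency follows from Gasper's theorem on products of Jacobi polynomials [10]. For necessity, pointwise multiplication by a kernel defines a Markov chain on the spectrum, extending the Clebsch–Gordan random walks of [6]. Optimality makes this chain stochastically monotone. Its drift is constant, so nearby frequencies have nearby step distributions. At high frequency the moments of a step are the derivatives of the kernel along a geodesic. It follows that every $\Pi_j(x,y)$ depends only on distance, and Szabó's theorem on harmonic manifolds [11] applies. The full proof is in Supplementary Materials S2.

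### 2.3 Diagonal covariance throughout a network

A spectral layer can amplify any frequency, so no ordering of modes survives all networks. The appropriate question for hidden features is whether they remain Laplace-diagonal. Consider networks $\mathcal Q\circ\mathcal L_d\circ\cdots\circ\mathcal L_1\circ\mathcal P$ of arbitrary width. Here $\mathcal P$ and $\mathcal Q$ are pointwise affine maps or shallow networks, and each L-layer has the form
$$\mathcal Lv=\sigma\Big(Wv+b+\sum_{j\le J}R_j\Pi_jv\Big),$$
with matrices $W,R_j$, a constant bias $b$ and any finite $J$. This is NORM with one weight matrix per eigenspace, which removes the dependence on the choice of LBO basis. We call such a network *intrinsic*.

Let $G$ be the isometry group of $M$. The manifold is a *geodesic orbit manifold* if each geodesic is an orbit of a one-parameter subgroup of $G$.

**Theorem 2 (Preservation of diagonal covariance).** *Let $M$ be closed and let $\sigma$ be a Lipschitz activation. Fix a Gaussian field $\mu$ with covariance $\sum_jc_j\Pi_j$, where every $c_j>0$. The following are equivalent.*

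**(a)** *Every scalar intrinsic network with two L-layers maps $\mu$ to a Laplace-diagonal field.*

**(b)** *Every square-integrable random field with $G$-invariant law is Laplace-diagonal. This includes every feature of every intrinsic network applied to $\mu$.*

**(c)** *No irreducible representation of $G$ occurs in two different eigenspaces.*

**(d)** *$M$ is a geodesic orbit manifold.*

*Outline of proof.* Almost surely, the joint distribution over $M$ of the functions $\Pi_j\mu$ determines $\mu$ up to an isometry. Two layers can therefore approximate a uniformly random isometric copy of any given function, and this gives (c). The use of spatial averages here follows an idea of Lanthaler, Li and Stuart [12]. The equivalence of (c) and (d) is a quantum version of the known description of geodesic orbit metrics by Poisson commutation [13]. We prove it by a parity argument; centres of algebras of invariant differential operators are studied in general by Knop [14]. The full proof is in Supplementary Materials S3.

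## 3 Results

Table 1 summarises what the theorems say about some familiar geometries.

**Table 1.** Behaviour of the LBO basis under nonlinear maps.

| Geometry | Optimality survives an activation | All features are Laplace-diagonal |
|---|---|---|
| Round spheres and standard projective spaces | Yes | Yes |
| Flat tori with $n\ge2$; products of two round spheres | No | Yes |
| $SU(2)$ with a left-invariant metric with three distinct axes | No | No |
| Closed non-homogeneous manifolds | No | No |
| Manifolds with boundary | No | Not treated |

### 3.1 Spheres (Case 1)

Generate a Darcy coefficient on $S^2$ or $S^3$ by the recipe of [3]. By Theorem 1, the first $N$ spherical harmonics minimise (1) for every $N$. No basis estimated from a training set, however large, has a smaller expected projection error on new samples. The same holds for every other threshold level and every Matérn covariance.

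### 3.2 Flat tori (Case 2)

The Fourier basis diagonalises every stationary covariance, but its usual order does not survive any activation when $n\ge2$. For example, take covariance $S_1$ on the square two-torus. Then $\mu^3$ contains the wave vector $(3,0)$ but not the shorter vector $(2,2)$.

### 3.3 Homogeneous manifolds (Case 3)

Homogeneity alone is not enough. For a left-invariant metric on $SU(2)$ with three distinct axes, the identity component of $G$ consists of the left translations. The geodesics describe a free asymmetric rigid body, and only steady rotations about a principal axis are group orbits. By Theorem 2, some two-layer network produces a stationary field whose covariance no LBO basis diagonalises.

### 3.4 Generic manifolds (Case 4)

The loss of optimality can change the rate of convergence. The hypothesis of the next statement holds for generic metrics on closed manifolds [15].

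**Proposition 3.** *Let $n\ge2$, and suppose that $\lambda_1$ is simple. Let $\mu$ be the Laplace-optimal Gaussian field with covariance $S_1$, and put $u=\mathbf 1_{\{\mu\ge0\}}$. With $N$ modes, the error (1) is at most $1/N$ for a POD basis. For every LBO basis it is asymptotic to $cN^{-1/n}$, with $c>0$.*

The proof is in Supplementary Materials S4.

## 4 Discussion

The optimality of the Laplacian basis for Gaussian data holds on every manifold, whereas its persistence under a single nonlinearity determines the geometry. This gives a probabilistic characterisation of the compact rank-one symmetric spaces. Theorem 2 does the same for the much larger class of compact geodesic orbit manifolds.

The theorems concern projection error, and make no prediction about the accuracy of a trained network. The necessity part of Theorem 1 also uses the whole class of Laplace-optimal Gaussian inputs. It does not classify the manifolds on which one prescribed thresholded Matérn field is Laplace-optimal. Finally, we do not know whether one L-layer suffices in Theorem 2(a).

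# Supplementary Materials

## S1 About covariance kernels

For a unit vector $\phi$, write $A[\phi]=\langle A\phi,\phi\rangle$. A *$j$-pair* consists of unit vectors $\phi\in E_j$ and $\phi'\in E_{j+1}$. Complex eigenfunctions may be allowed here, since a real symmetric matrix has the same numerical range over $\mathbb R$ and $\mathbb C$. Pointwise products and powers of kernels are written $A\odot B$ and $A^{\odot k}$.

**Lemma S1.** *A field with covariance $C$ is Laplace-diagonal if and only if $C$ preserves every $E_j$. It is Laplace-ordered if and only if, in addition, $C[\phi]\ge C[\phi']$ for all $j$ and all $j$-pairs. It is Laplace-optimal if and only if $C=\sum c_j\Pi_j$ with $c_j$ non-increasing.*

*Proof.* The first claim is immediate. The error (1) equals $\operatorname{tr}C-\operatorname{tr}(P_VC)$. Rotating a vector of $V$ towards $V^\perp$ shows that a minimiser is $C$-invariant. Hence a POD basis consists of eigenvectors of $C$, and exchanging two of them shows that their eigenvalues do not increase. Ky Fan's maximum principle gives the converse, which proves the second claim. The third follows because every real unit vector of $E_j$ belongs to an LBO basis. ∎

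Let $\gamma_v$ be the centred Gaussian density of variance $v>0$, and put
$$\alpha_k(v)=\int\sigma(z)\,(-\partial_z)^k\gamma_v(z)\,dz .$$
Up to normalisation these are the Hermite coefficients of $\sigma$. The heat equation gives $\alpha_k'=\alpha_{k+2}/2$. If $U,U'$ are centred and jointly Gaussian, with variances $v,v'$ and covariance $r$, then Mehler's formula reads
$$\operatorname{Cov}(\sigma(U),\sigma(U'))=\Phi(v,v',r):=\sum_{k\ge1}\frac{\alpha_k(v)\alpha_k(v')}{k!}\,r^k. \tag{S1}$$
The function $\Phi$ is smooth where $r^2<vv'$, and is bounded when the variances are bounded.

## S2 Proof of Theorem 1

### S2.1 Sufficiency

Suppose that (c) holds. Then $\Pi_j(x,y)$ is a positive multiple of the Jacobi polynomial
$$P_j^{(n/2-1,\beta)}\big(\cos(\pi d(x,y)/\operatorname{diam}M)\big),$$
and the volume measure corresponds to the Jacobi weight [16]. Here $\beta=n/2-1$ for spheres, and $\beta=-1/2,0,1,3$ for the four types of projective space. By the Christoffel–Darboux formula [17, (4.5.3)], $S_j$ is a positive multiple of $P_j^{(n/2,\beta)}$ in the same variable.

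Gasper's theorem [10] states that if $a\ge\beta>-1$ and $a+\beta+1\ge0$, then a product of two polynomials $P_j^{(a,\beta)}$ is a non-negative combination of polynomials of that family. With $a=n/2$, it shows that finite non-negative combinations of the $S_j$ are closed under $\odot$.

The covariance $K$ of a Laplace-optimal Gaussian field is a uniform limit of such combinations, by Mercer's theorem. So is each $K^{\odot k}$. The variance is constant, and we may assume it is positive. Thus (S1) expresses the covariance of $\sigma(\mu)$ as a uniformly convergent non-negative combination of the $K^{\odot k}$. By Lemma S1, $\sigma(\mu)$ is Laplace-optimal. This proves (a) for every activation, and hence (b).

### S2.2 Eigenfunctions attached to a geodesic

We quote three results about closed connected manifolds of dimension $n\ge2$. All pseudodifferential operators are classical, and $S^*M$ is the unit cotangent bundle.

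**(T)** *Microlocal trace formula* [18; 19, §29.1]. Let $B$ have order zero and principal symbol $B_0$. Suppose that no unit covector in its microsupport has a geodesic period in $(0,R]$. If $\rho$ is a Schwartz function with $\operatorname{supp}\hat\rho\subset(-R,R)$, then as $\omega\to\infty$,
$$\operatorname{tr}\big(B\rho(\sqrt L-\omega)\big)=(2\pi)^{-n}\omega^{n-1}\int_{\mathbb R}\rho\int_{S^*M}B_0+O(\omega^{n-2}).$$

**(P)** *Periodic flows.* If all geodesics are closed, they have a common period, by Wadsley's theorem [20, Appendix A]. The distance from $\omega_j$ to a fixed arithmetic progression then tends to zero [18; 19, §29.2].

**(H)** *Szabó's theorem* [11]. If $M$ is simply connected and the mean curvature of small geodesic spheres depends only on their radius, then $M$ is a compact rank-one symmetric space.

**Lemma S2.** *There is an absolute constant $C_0>0$ with the following property. Let $P_1,P_2,\dots$ be self-adjoint operators of order zero that commute with $L$, with principal symbols $p_k$. Suppose that $\xi\in S^*M$ has no period in $(0,R]$. Then for all large $\omega$ one can choose a unit eigenfunction $\phi_\omega$, with frequency within $C_0/R$ of $\omega$, so that $P_k[\phi_\omega]\to p_k(\xi)$ for every $k$.*

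*Proof.* Fix a Schwartz function $\rho\ge0$ with $\int\rho=1$ and $\operatorname{supp}\hat\rho\subset(-1,1)$. Put $C_0^2=4\int s^2\rho(s)\,ds$. Given $k_0$ and $\varepsilon>0$, let
$$Q=\sum_{k\le k_0}(P_k-p_k(\xi))^2 .$$
On a neighbourhood of $\xi$, the symbol of $Q$ is less than $\varepsilon$ and there are no periods in $(0,R]$. Choose $B=B_1^*B_1$ of order zero, elliptic at $\xi$ and microsupported in that neighbourhood.

Take an orthonormal eigenbasis $(\phi_a)$ that diagonalises every $\Pi_jB\Pi_j$, and write $\omega(a)$ for the frequency of $\phi_a$. Give $\phi_a$ the weight
$$w_a=\rho(R(\omega(a)-\omega))\,B[\phi_a]\ge0 .$$
Since $Q$ preserves the eigenspaces, $\sum_a w_aQ[\phi_a]=\operatorname{tr}\big(BQ\rho(R(\sqrt L-\omega))\big)$. Apply (T) to $B$ and $BQ$ with the function $\rho(Rs)$, and to $B$ with $(Rs)^2\rho(Rs)$. The weighted mean of
$$4R^2(\omega(a)-\omega)^2/C_0^2+Q[\phi_a]/\varepsilon$$
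then has a limit of at most $2$. So for large $\omega$ some $a$ satisfies $|\omega(a)-\omega|\le C_0/R$ and $Q[\phi_a]\le4\varepsilon$. Now let $k_0\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $\omega$. ∎

### S2.3 Necessity

We treat hypotheses (a) and (b) together.

- Under (a), $\sigma$ is the given activation. Let $\mathcal B$ be the space of real symmetric $L^2$ kernels that act as a scalar on every $E_j$.
- Under (b), $\sigma$ is the probabilists' Hermite polynomial of degree $r+1$, for an arbitrary integer $r\ge1$. Let $\mathcal B$ be the space of real symmetric $L^2$ kernels that preserve every $E_j$.

In both cases let $\mathcal C$ be the cone of $A\in\mathcal B$ with $A[\phi]\ge A[\phi']$ for all $j$ and all $j$-pairs. Both $\mathcal B$ and $\mathcal C$ are closed. The hypothesis places the covariance of $\sigma(\mu)$ in $\mathcal C$. Also, $\int A(x,y)\,dy$ is constant for each $A\in\mathcal B$, because $A$ preserves $E_0$.

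**Step 1: Adding fine-scale noise.**

Let $K$ be a finite non-negative combination of the $S_j$, and put $w(x)=K(x,x)$. Let $H_t$ be the heat kernel. For $\varepsilon,v,t>0$, the kernel $\varepsilon K+v(4\pi t)^{n/2}H_t$ is a Laplace-optimal covariance. As $t\to0$, its second term stays bounded, tends to zero off the diagonal, and tends to $v$ at interior points of the diagonal. Dominated convergence gives
$$\Phi\big(v+\varepsilon w(x),\,v+\varepsilon w(y),\,\varepsilon K(x,y)\big)\in\mathcal C. \tag{S2}$$

**Step 2: The diagonal of $S_j$ is constant.**

The Taylor coefficients of (S2) at $\varepsilon=0$ lie in $\mathcal B$. Twice the second coefficient is
$$\alpha_1\alpha_3\,(w(x)+w(y))\,K(x,y)+\alpha_2^2\,K(x,y)^2, \tag{S3}$$
where each $\alpha_k$ is evaluated at $v$.

Suppose that $\alpha_1\alpha_3\ne0$ for some $v$. Take $K=S_j+s$ with $s\ge0$ and extract the coefficient of $s$. It follows that $S_j(x,x)+S_j(y,y)$ lies in $\mathcal B$. Integrating in $y$ shows that $S_j(x,x)$ is constant.

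Otherwise $(\alpha_1^2)'=\alpha_1\alpha_3\equiv0$. Then $\alpha_1$ is constant, and $\alpha_3,\alpha_5,\dots$ vanish identically. If $\alpha_2$ also vanished identically, so would $\alpha_4,\alpha_6,\dots$, and $\sigma$ would be affine almost everywhere. Hence (S3) gives $S_j^{\odot2}\in\mathcal B$, and $S_j(x,x)=\int S_j(x,y)^2dy$ is again constant.

In particular $H_t(x,x)$ is independent of $x$. At a Neumann boundary point, $(4\pi t)^{n/2}H_t(x,x)$ tends to $2$ rather than $1$. Therefore $M$ is closed. If $n=1$ it is a circle, so we assume $n\ge2$ from now on.

**Step 3: A monotone multiplication operator.**

Since $w$ is constant, we may take $v=1-\varepsilon w$ in (S2). For small $\varepsilon$ this gives
$$\sum_{k\ge1}\frac{\alpha_k(1)^2}{k!}\,\varepsilon^kK^{\odot k}\in\mathcal C .$$
Let $m\ge2$ be the least index with $\alpha_m(1)\ne0$. Letting $\varepsilon\to0$ shows that $K^{\odot m}\in\mathcal B$, and that for any $j$-pair,
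$$K[\phi]=K[\phi']\quad\Longrightarrow\quad K^{\odot m}[\phi]\ge K^{\odot m}[\phi']. \tag{S4}$$
Under (b) we have $m=r+1$ and $\alpha_1(1)=0$, so the inequality needs no condition on $K[\phi]$.

Fix an index $q$, and put $K_0=S_q/S_q(x,x)$ and $A=K_0^{\odot(m-1)}$. The kernel $K_0^{\odot m}\in\mathcal B$ has finite rank, so it vanishes on $E_j$ for all $j\ge j_0$, for some $j_0>q$. Apply the preceding conclusions to $K=K_0+sS_l$, and extract the term of first order in $s\ge0$. We obtain $A\odot S_l\in\mathcal B$ and
$$(A\odot S_l)[\phi]\ge(A\odot S_l)[\phi'] \tag{S5}$$
for every $j$-pair with $j\ge j_0$, except possibly when $j=l$ under (a).

The kernel $A$ is positive semidefinite, has finite rank and equals one on the diagonal. Thus $A(x,y)=\sum_a e_a(x)e_a(y)$ for finitely many smooth real functions with $\sum_ae_a^2=1$. Consequently
$$(A\odot S_l)[\phi]=\sum_a\|S_l(e_a\phi)\|^2\in[0,1].$$
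So (S5) fails by at most $1$ when $j=l$, and in that case $S_l[\phi]-S_l[\phi']=1$. Define
$$b=\tfrac12(1+A)\ \text{ under (a)},\qquad b=A=K_0^{\odot r}\ \text{ under (b)}.$$
In both cases $b\odot\Pi_l\in\mathcal B$, and
$$(b\odot S_l)[\phi]\ge(b\odot S_l)[\phi']\quad\text{for all }l\text{ and all }j\text{-pairs with }j\ge j_0. \tag{S6}$$
From here on, $e_a$ denotes a factorisation $b(x,y)=\sum_ae_a(x)e_a(y)$, again with $\sum_a e_a^2=1$.

**Step 4: Moments of the spectral random walk.**

For a unit vector $\phi\in E_j$, let $\Lambda_\phi$ be a random variable with
$$\mathbb P(\Lambda_\phi=\lambda_l)=(b\odot\Pi_l)[\phi]=\sum_a\|\Pi_l(e_a\phi)\|^2 .$$
Write $\operatorname{ad}_LD=[L,D]$, regard $e_a$ as a multiplication operator, and set
$$D_k=\sum_ae_a\operatorname{ad}_L^k(e_a).$$
This is a differential operator of order at most $k$. If $\gamma_\xi$ is the geodesic determined by $\xi\in S^*M$, its symbol of order $k$ is
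$$p_k(\xi)=(-2i)^k\,\frac{d^k}{dt^k}\Big|_{t=0}b(\gamma_\xi(0),\gamma_\xi(t)). \tag{S7}$$
Since $\operatorname{ad}_L^k(e_a)\phi=(L-\lambda_j)^k(e_a\phi)$, we have
$$D_k\phi=\sum_l(\lambda_l-\lambda_j)^k\,(b\odot\Pi_l)\phi,\qquad D_k[\phi]=\mathbb E(\Lambda_\phi-\lambda_j)^k .$$
Thus $D_k$ acts symmetrically on each $E_j$ and commutes with $L$. Under (a) it is a scalar on each $E_j$.

For $j\ge1$, put $Y_\phi=(\Lambda_\phi-\lambda_j)/\omega_j$. Let $P_k=D_kL^{-k/2}$, defined to be zero on constants. This operator is self-adjoint of order zero, has principal symbol $p_k$ on $S^*M$, and satisfies
$$\mathbb EY_\phi^k=P_k[\phi].$$
In particular, each moment of $Y_\phi$ is bounded uniformly in $\phi$.

Because $\sum_ae_a\nabla e_a=0$, the operator $D_1$ is multiplication by a function. It preserves $E_0$, so that function is constant. Hence the drift $\mathbb E\Lambda_\phi-\lambda_j$ is the same for all eigenfunctions.

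Now let $\phi\in E_j$ and $\phi'\in E_{j'}$ be unit vectors, with $j_0\le j<j'$. By (S6), the quantile coupling satisfies $\Lambda_\phi\le\Lambda_{\phi'}$. The constant drift then gives the exact identity
$$\mathbb E|\Lambda_{\phi'}-\Lambda_\phi|=\lambda_{j'}-\lambda_j .$$
It follows that
$$\mathbb E|Y_{\phi'}-Y_\phi|\le\frac{2(\lambda_{j'}-\lambda_j)}{\omega_{j'}}+\Big(1-\frac{\omega_j}{\omega_{j'}}\Big)\mathbb E|Y_\phi|\le C(\omega_{j'}-\omega_j).$$
Use $|y'^k-y^k|\le k|y'-y|^{1/2}(|y|+|y'|)^{k-1/2}$, the Cauchy–Schwarz inequality and the moment bounds to obtain
$$|P_k[\phi']-P_k[\phi]|\le C_k(\omega_{j'}-\omega_j)^{1/2}. \tag{S8}$$
Under (a), this also holds when $j=j'$.

**Step 5: The kernel is entire along geodesics.**

Put $F_\xi(t)=K_0(\gamma_\xi(0),\gamma_\xi(t))$. Since $D_k$ commutes with $L$, the symbol $p_k$ is invariant under the geodesic flow. Near the diagonal $K_0$ is a smooth function of $b$. So (S7) shows that every $F_\xi^{(k)}(0)$ is invariant under the flow as well.

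We now use the helix argument from the theory of harmonic manifolds [20, Chapter 6]. Write $K_0(x,y)=\langle\Psi(x),\Psi(y)\rangle$, where $\Psi$ is a smooth map into a Euclidean space, and let $c=\Psi\circ\gamma_\xi$. Then $\langle c(s),c^{(k)}(s)\rangle=F_\xi^{(k)}(0)$ for all $s$. Differentiating gives
$$\langle c^{(a)}(s),c^{(k)}(s)\rangle=(-1)^aF_\xi^{(a+k)}(0).$$
The Gram matrix of sufficiently many derivatives is therefore constant and singular. A null vector gives a non-trivial linear differential equation for $c$ with constant coefficients. Hence $F_\xi$ extends to an entire function.

**Step 6: $F_\xi$ does not depend on $\xi$.**

Let $R_0$ be the injectivity radius of $M$, and put $C_*=C_0/R_0$. No covector has a period in $(0,R_0]$.

*Under (a).* By Step 5 and (S7), it suffices to show that each $p_k$ is constant. Let $g_j$ be the scalar by which $P_k$ acts on $E_j$.

Suppose first that some $\xi$ is not periodic. Apply Lemma S2 with $\omega=\omega_j$ and any $R$. By (S8),
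$$\limsup_{j\to\infty}|g_j-p_k(\xi)|\le C_k(C_0/R)^{1/2}.$$
Letting $R\to\infty$ gives $g_j\to p_k(\xi)$. Thus $P_k-p_k(\xi)I$ is compact, and its principal symbol vanishes.

Suppose instead that all geodesics are closed. Every interval of length $2C_*+2$ contains at most $N_0$ points of the progression in (P), for some fixed $N_0$. Assume that $p_k$ takes $N_0+1$ distinct values. For large $\omega$, Lemma S2 gives $N_0+1$ eigenfunctions, with frequencies within $C_*$ of $\omega$, on which $P_k[\cdot]$ approaches these values. By (P), two of the frequencies differ by $o(1)$. This contradicts (S8). So $p_k$ has finite range, and it is constant because $S^*M$ is connected.

*Under (b).* Fix $\xi,\xi'$ and $r$. Take $\phi$ from Lemma S2 for $\xi$ at frequency $\omega$, and take $\phi'$ for $\xi'$ at frequency $\omega+3C_*$. The frequency of $\phi'$ exceeds that of $\phi$ by between $C_*$ and $5C_*$. For large $\omega$ we may therefore couple them so that $\Lambda_\phi\le\Lambda_{\phi'}$.

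Along a sequence $\omega\to\infty$, the pair $(Y_\phi,Y_{\phi'})$ converges in law to a pair satisfying
$$Y\le Y'+10C_* .$$
The moments of $Y$ and $Y'$ are $p_k(\xi)$ and $p_k(\xi')$. Since $F_\xi$ is entire, (S7) gives $\mathbb Ee^{\theta Y}=F_\xi(-2i\theta)^r$ for real $\theta$, and similarly for $Y'$. The case $r=1$ shows that $F_\xi(-2i\theta)>0$. For $\theta>0$ we obtain
$$F_\xi(-2i\theta)^r\le e^{10C_*\theta}\,F_{\xi'}(-2i\theta)^r .$$
The constant $C_*$ is independent of $r$. Taking $r$-th roots and letting $r\to\infty$ gives $F_\xi(-2i\theta)\le F_{\xi'}(-2i\theta)$. By symmetry and analytic continuation, $F_\xi=F_{\xi'}$.

**Step 7: Identifying the manifold.**

The index $q$ was arbitrary. Hence there are entire functions $f_j$ such that
$$\Pi_j(\gamma(0),\gamma(t))=f_j(t)$$
for every unit-speed geodesic $\gamma$ and all real $t$. If $h$ is the mean curvature of the geodesic sphere of radius $t$, taken as a trace, the eigenvalue equation reads $f_1''+hf_1'=-\lambda_1f_1$. The derivative $f_1'$ is non-zero for small $t>0$, so $h$ depends only on $t$. If $M$ is simply connected, (H) finishes the proof.

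Suppose that $M$ is not simply connected. Eigenfunctions separate points, so $\gamma(t)=\gamma(0)$ if and only if $f_j(t)=f_j(0)$ for all $j$. This condition is independent of $\gamma$ and of its starting point. Since a geodesic loop exists, the return times form a group $\ell\mathbb Z$ with $\ell>0$.

The loops of length $\ell$ at a point are parametrised by a connected unit sphere. They are therefore homotopic to one another, and in particular to their own reverses. Every homotopy class contains a geodesic loop, so $\pi_1(M)$ has order two. By (H), the universal cover is a compact rank-one symmetric space.

In that cover, all geodesics from a point $\tilde x$ meet at time $\ell$ at the other point of its fibre. In a projective space, geodesics tangent to different projective lines through $\tilde x$ meet only at $\tilde x$. The cover is therefore a round sphere, and the deck transformation is antipodal. Hence $M$ is a real projective space. ∎

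## S3 Proof of Theorem 2

Condition (c) says that every $G$-equivariant linear map $E_j\to E_l$ with $j\ne l$ is zero. If a field has $G$-invariant law and covariance $C$, then $\Pi_lC\Pi_j$ is such a map, so (c) implies (b). Intrinsic networks commute with isometries and are Lipschitz on $L^2$, so (b) implies (a). Steps 1–3 show that (a) implies (c). Steps 4 and 5 show that (c) and (d) are equivalent.

**Step 1: A typical input determines its own geometry.**

Identify $\mu$ with the sequence $z_j=\Pi_j\mu$, a point of $\Omega=\prod_jE_j$. Consider the functionals $\delta_x-\delta_y$ with $x\ne y$, together with all non-zero linear forms in the 2-jet at a point. Let $\Omega_0$ be the set of sequences that are not annihilated termwise by any of these functionals. It is $G$-invariant. It is also Borel, because its complement is the projection of a closed set along a $\sigma$-compact parameter space.

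We claim that $\Omega_0$ has probability one. The functionals are parametrised by two manifolds, of dimension at most $d$, say. Each functional $\tau$ is a non-smooth distribution, so it is non-zero on infinitely many $E_j$. Choose $d+1$ of these spaces. All nearby functionals $\tau'$ are non-zero on the same spaces. The equations $\tau'(z_j)=0$ for these $d+1$ indices define a submanifold of codimension $d+1$ in the variables $(\tau',(z_j))$. Its projection to the $(z_j)$ has measure zero. A countable cover of the parameter manifolds proves the claim.

Let $\mu,\mu'\in\Omega_0$, and suppose that the maps $Z=(z_j)$ and $Z'=(z_j')$ from $M$ to $\mathbb R^{\mathbb N}$ push volume forward to the same measure. Both maps are continuous and injective, and both have the support of that measure as their image. Thus $\psi=Z'^{-1}\circ Z$ is a homeomorphism, and $z_j=z_j'\circ\psi$.

Near any point some $n$ of the $z_j'$ form coordinates, so $\psi$ is smooth. The same holds for its inverse. The operators $L$ and $\psi^*L$ agree on every $z_j$. At each point their difference is a linear form in the 2-jet, so they are equal. Hence $\psi$ is an isometry.

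**Step 2: Two layers approximate every equivariant field.**

On $\Omega_0\times M$, let $\Theta(\mu,x)$ list all the values $z_j(x)$ and all the averages
$$\int_Mf(z_0(y),\dots,z_J(y))\,dy,$$
where $J\ge0$ and $f$ runs through a countable uniformly dense subset of $C_c(\mathbb R^{J+1})$. By Step 1, the fibres of $\Theta$ are the orbits of the diagonal action of $G$. Lusin's separation theorem [22, Theorem 14.7] shows that every invariant Borel function of $(\mu,x)$ is measurable with respect to $\Theta$.

Hornik's theorem [21] states that shallow networks with a bounded non-constant activation are dense in $L^2$ of any finite measure on a Euclidean space. The same conclusion holds for our $\sigma$, because $\sigma(\cdot+a)-\sigma$ is bounded and, for some $a$, non-constant.

Linear combinations of the outputs of the first L-layer include all shallow networks in $z_0(x),\dots,z_J(x)$. They therefore approximate each $z_j$ and each $f(z_0,\dots,z_J)$ in $L^2(\Omega\times M)$. The second L-layer receives these functions through $W$, and their averages through $\Pi_0$. Since $\sigma$ is Lipschitz, the closure of the network outputs contains all shallow networks in finitely many coordinates of $\Theta$. By Hornik's theorem and martingale convergence, it contains every square-integrable invariant function of $(\mu,x)$.

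**Step 3: Random isometric copies.**

The compact group $G$ acts freely on $\Omega_0$, because $Z$ is injective. A Borel choice of orbit representatives [22, Theorem 12.16] gives a Borel map $g:\Omega_0\to G$ with $g(h\mu)=h\,g(\mu)$ for $h\in G$. Since the law of $\mu$ is invariant, $g(\mu)$ is Haar distributed and independent of the invariant Gaussian variable $z_0$.

Take real $\phi\in E_j$ and $\phi'\in E_l$ with $j\ne l$. Put $f=\phi+\phi'$ and
$$u(x)=\operatorname{sign}(z_0)\,f(g(\mu)^{-1}x).$$
This field is centred, and is invariant as a function of $(\mu,x)$. By Step 2 and (a), its covariance $C$ is a limit of operators that preserve the eigenspaces. Therefore
$$0=\Pi_lC\Pi_j=\int_G(h\phi')\otimes(h\phi)\,dh .$$
Every equivariant map $E_j\to E_l$ is the $G$-average of a sum of rank-one maps, so it is zero. This proves (c).

**Step 4: (c) implies (d).**

By (c), every $G$-invariant differential operator preserves the eigenspaces and so commutes with $L$. Any invariant smooth function on $T^*M$ that is a homogeneous polynomial on fibres is the principal symbol of such an operator, as one sees by quantising and averaging. Each such function is therefore constant along the geodesic flow.

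By the Stone–Weierstrass theorem and averaging, these functions separate the $G$-orbits in $S^*M$. So the geodesic vector field is tangent to every orbit. At a given $\xi$ it equals the lift of some Killing field $X$. Since the geodesic vector field is $G$-invariant, $t\mapsto\exp(tX)\xi$ is its integral curve through $\xi$. This proves (d).

**Step 5: (d) implies (c).**

Any two points lie on a geodesic, so the identity component $G_0$ acts transitively. Let $\mathcal D_k$ be the space of real $G_0$-invariant differential operators of order at most $k$, with $\mathcal D_{-1}=0$. By (d), invariant symbols are constant along the geodesic flow. Hence $[L,\mathcal D_k]\subset\mathcal D_k$.

Parity gains one more order. Write $D\in\mathcal D_k$ as $D'+D''$, where $D'=\frac12(D+(-1)^kD^*)$ and $D''\in\mathcal D_{k-1}$. The operator $Q=[L,D']\in\mathcal D_k$ satisfies $Q^*=-(-1)^kQ$. But $Q^*-(-1)^kQ$ has order at most $k-1$, so $Q\in\mathcal D_{k-1}$. Also $[L,D'']\in\mathcal D_{k-1}$. Therefore $[L,\mathcal D_k]\subset\mathcal D_{k-1}$, and
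$$(\lambda_l-\lambda_j)^{k+1}\,\Pi_lD\Pi_j=\Pi_l\operatorname{ad}_L^{k+1}(D)\,\Pi_j=0 .$$
Every invariant differential operator thus preserves the eigenspaces.

Finally, let $T:E_j\to E_l$ be equivariant, with $j\ne l$, and fix $x_0\in M$. Eigenfunctions on a homogeneous manifold are analytic, and $E_j$ is finite-dimensional. So the functional $\phi\mapsto T\phi(x_0)$ agrees on $E_j$ with a linear form in a finite jet at $x_0$. Average this form over the stabiliser of $x_0$ in $G_0$, and translate it by $G_0$. The result is an invariant differential operator $D$ that equals $T$ on $E_j$. Hence $T=\Pi_lD\Pi_j=0$, which proves (c). ∎

## S4 Proof of Proposition 3

Write $\mu=Z_0+Z_1\phi$, where $\phi$ is a real unit vector in $E_1$ and $Z_0,Z_1$ are independent standard Gaussian variables. Then $\mathbb Eu=1/2$.

**Step 1: The POD error.**

The level sets of the non-constant eigenfunction $\phi$ have measure zero. Divide $M$ into $N$ sets $\{t_{a-1}<\phi\le t_a\}$ of volume $1/N$. Each sample of $u-1/2$ is constant on all but at most one of them. Projection onto the span of their indicator functions therefore has error at most $1/N$.

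**Step 2: The LBO error.**

Let $h=\arctan\phi$. The angle between the vectors $(1,\phi(x))$ and $(1,\phi(y))$ is $|h(x)-h(y)|$, so
$$\mathbb E|u(x)-u(y)|^2=|h(x)-h(y)|/\pi .$$
Put $T(s)=\sum_{\lambda_j>s}\mathbb E\|\Pi_ju\|^2$. Then
$$t\int_0^\infty e^{-ts}T(s)\,ds=\sum_j(1-e^{-t\lambda_j})\,\mathbb E\|\Pi_ju\|^2=\frac1{2\pi}\iint H_t(x,y)\,|h(x)-h(y)|\,dx\,dy .$$
By the Gaussian upper bound and the interior short-time asymptotics of the heat kernel, the right side is asymptotic to a positive multiple of $\sqrt t\int_M|\nabla h|$ as $t\to0$. Since $T$ is monotone, Karamata's Tauberian theorem and the monotone density theorem give $T(s)\sim c's^{-1/2}$ with $c'>0$. By Weyl's law, the $N$-th eigenvalue counted with multiplicity is asymptotic to a positive multiple of $N^{2/n}$. The error of any LBO basis is therefore asymptotic to $cN^{-1/n}$. ∎
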